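# Sharp Thresholds for Existence and Uniqueness in Joint Maximum Likelihood Estimation of High-Dimensional Student-$t$ Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint maximum likelihood estimator of the location, the scatter matrix and the degrees of freedom $\nu\ge1$ of the $d$-variate Student-$t$ distribution. The $n$ samples are independent Student-$t$ vectors with $\nu_0\ge 1+\varepsilon$ degrees of freedom. The results hold with probability tending to one as $d\to\infty$, with $n$ at most polynomial in $d$.

First, we determine when the estimator exists and when it is the only critical point of the likelihood. For fixed $\nu_0$, the two thresholds are
$$n-d\sim\frac{\log d}{\log(\nu_0/2)-\psi(\nu_0/2)}\qquad\text{and}\qquad n-d\sim\sqrt{\nu_0 d}.$$
When $n-d$ and $\nu_0$ are proportional to $d$, we locate all critical points away from the phase boundaries. The estimator is then inconsistent, and for $n<2d$ it disappears by a jump.

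Second, we correct the likelihood by changing one number in the equation for $\nu$. For $n-d-1\ge d^\varepsilon$ and $\nu_0=O(d(n-d)/n)$, the corrected likelihood has a single critical point. This point estimates $\nu_0$ ratio consistently and is found by an iterated myriad filter from every starting value.

## 1 Introduction

Multivariate myriad filters fit a Student-$t$ distribution to a collection of image patches by maximum likelihood (ML). For known degrees of freedom $\nu\ge1$ this problem is well posed. If $n\ge d+2$ samples in $\mathbb R^d$ are in general position, then the likelihood has exactly one critical point, and this point is its maximizer. This is due to Kent and Tyler [7]; Laus and Steidl [9] treat weighted samples.

In practice $\nu$ is unknown, and EM algorithms for all three parameters have long been in use [8, 10]. Laus and Steidl [9, Section 7] raised the question of existence and uniqueness of this joint estimator. The closest work is by Hasannasab, Hertrich, Laus and Steidl [5]. For known location, they prove that either a maximizer exists or every maximizing sequence escapes to the Gaussian fit. They also study the equation for $\nu$ with the other parameters frozen. Their results do not decide which alternative holds for Student-$t$ data, and they do not count the joint critical points.

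We answer the question in high dimensions. This is the natural regime for patch-based filters: the experiments in [9] use $d=25$ with $n=40$ or $50$. Let $\psi$ be the digamma function and $\varphi(\nu)=\log(\nu/2)-\psi(\nu/2)$. Consider independent samples with fixed $\nu_0>1$, let $d\to\infty$ with $n$ at most polynomial in $d$, and maximize over $\nu\ge1$. With probability tending to one, the following holds.

| Excess $m=n-d-1$ | Joint likelihood |
|---|---|
| $m\le(1-\varepsilon)\log d/\varphi(\nu_0)$ | There is no maximizer. |
| $(1+\varepsilon)\log d/\varphi(\nu_0)\le m\le(1-\varepsilon)\sqrt{\nu_0d}$ | A maximizer exists, but there is a further critical point, and $\nu=\infty$ is a spurious local maximum. |
| $m\ge(1+\varepsilon)\sqrt{\nu_0d}$ | There is exactly one critical point, and it is the maximizer. |

These statements follow from Theorems 4.7 and 4.8, where $\nu_0\in[1+\varepsilon,\infty]$ may depend on $d$ in any way. Theorem 4.10 gives the phase diagram when $m$ and $\nu_0$ are of order $d$. There the two thresholds coincide for $\lim d/n\le1/2$ and separate for $\lim d/n>1/2$. Theorem 5.1 treats the corrected likelihood.

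Phase transitions for the existence of an ML estimator are known for logistic regression from the work of Candès and Sur [2]. Estimators of $\nu$ that avoid the joint likelihood are proposed in [14], and adjusted profile likelihoods for Student-$t$ regression are studied in [13].

Our proofs write the profile likelihood as a penalized version of Barthe's convex functional [1]. The Hessian of this functional is a graph Laplacian which is stable under perturbations in the maximum norm, as exploited by Jambulapati, Li and Tian [6]. One step extends the concentration of the weights of Tyler's estimator, proved by Zhang, Cheng and Singer [16], see also [4]. The main task is to control the profile likelihood on the whole range $1\le\nu<\infty$, including $\nu\gg d$, and down to $n=d+2$.

Section 2 collects facts on the Student-$t$ distribution and on random projections. Section 3 derives the profile likelihood for an arbitrary sample in general position. The thresholds are proved in Section 4. Section 5 presents the corrected filter, and Section 6 lists what remains open.

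## 2 Student-$t$ Distribution and Random Projections

For $v\in\mathbb R^n$ we write $\bar v=\frac1n\sum_iv_i$ and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The diagonal matrix with entries $v_i$ is $D_v$, and functions act on vectors componentwise. The orthogonal projection onto $\mathbf 1^\perp$ is $\Pi$. We write $|A|$ for the determinant and $\|\cdot\|$ for the Euclidean or spectral norm. The maximum norm and its operator norm are denoted by $\|\cdot\|_\infty$. Throughout,
$$m=n-d-1\ge1,\qquad c=\frac{d+1}n,\qquad \kappa=\frac{dm}{n}=(1-c)d,\qquad a=\frac\kappa n,\qquad \ell=(\log n)^6 .$$
Note that $\frac13\min(d,m)\le\kappa\le\min(d,m)$.

The constant $C$ may change from line to line. "Whp" means with probability tending to one, and a random $o(1)$ tends to zero in probability.

### 2.1 Multivariate Student-$t$ Distribution

The distribution $T_\nu(\mu,\Sigma)$ has the density
$$f_\nu(x|\mu,\Sigma)=\frac{\Gamma(\frac{\nu+d}2)}{\Gamma(\frac\nu2)(\pi\nu)^{d/2}|\Sigma|^{1/2}}\Big(1+\frac\delta\nu\Big)^{-\frac{\nu+d}2},\qquad \delta=(x-\mu)^{\mathrm T}\Sigma^{-1}(x-\mu).$$
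It is the law of $\mu+\Sigma^{1/2}N/\sqrt Y$, where $N\sim\mathcal N(0,I)$ and $Y\sim\Gamma(\frac\nu2,\frac\nu2)$ are independent. The Gaussian case $\nu=\infty$ corresponds to $Y=1$. We have $\mathbb E\log Y=-\varphi(\nu)$, with $\varphi(\infty)=0$.

For $j>0$ put
$$k_j(\nu)=\varphi(\nu)-\varphi(\nu+j),\qquad K(\nu)=\int_\nu^{\nu+d}\varphi ,$$
so that $K'=-k_d$. Binet's formula reads $\varphi(\nu)=\int_0^\infty(1+\coth x-\frac1x)\,\mathrm e^{-\nu x}\,\mathrm dx$. The bracket lies between $1$ and $1+x/3$. Hence
$$\varphi=\frac\theta\nu,\quad-\varphi'=\frac\theta{\nu^2},\quad k_j=\frac{\theta j}{\nu(\nu+j)},\quad -k_j'=\theta\Big(\frac1{\nu^2}-\frac1{(\nu+j)^2}\Big),\quad K=\theta\log\Big(1+\frac d\nu\Big),\tag{1}$$
where each $\theta$ is some number in $[1,1+1/\nu]$. Moreover, $K(1)\le\log(1+d)+1$. For $\nu\ge1$ it follows that $k_j\le2\min(1/\nu,\,j/\nu^2)$ and $-\nu k_j'/k_j\ge\frac12$.

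Let $y_1,\dots,y_n$ be independent $\Gamma(\frac{\nu_0}2,\frac{\nu_0}2)$ variables. Gamma tail bounds and Chebyshev's inequality show that whp, uniformly in $\nu_0\in[1,\infty]$,
$$\begin{gathered}\|y-\mathbf 1\|_\infty\le\frac{C\log n}{\sqrt{\nu_0}},\qquad \min_iy_i\ge n^{-3},\qquad|\bar y-1|\le\frac{\log n}{\sqrt{n\nu_0}},\\ \frac{\|y-\mathbf 1\|^2}n=\frac{2+o(1)}{\nu_0},\qquad\big|\overline{\log y}+\varphi(\nu_0)\big|\le n^{-1/3}.\end{gathered}\tag{2}$$

### 2.2 Random Projections

Let $b\in\mathbb R^n$ be a unit vector with $\|b\|_\infty^2\le C\log n/n$. Let $U\in\mathbb R^{n\times m}$ be a uniformly distributed orthonormal frame in $b^\perp$. Set
$$Q=UU^{\mathrm T},\qquad g=\Big(\frac mn-Q_{ii}\Big)_i,\qquad H_0=\operatorname{diag}(Q_{ii})-(Q_{ij}^2)_{i,j}.$$

**Lemma 2.1.**

(i) We have $\mathbb E(\frac nmQ_{ii}-1)^2\le C/m$, and whp $\max_iQ_{ii}\le C\frac mn\log n$. For every deterministic $v$, whp
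$$\|U^{\mathrm T}D_vU-\bar vI\|\le C\|v\|_\infty\sqrt{(m+\log n)/n}.$$

(ii) Let $\min(d,m)\ge\ell^9$, and let $v$ be deterministic. Then whp all entries of $Q-\frac mnI$ are at most $C\sqrt{\kappa\log n}/n$ in absolute value, and
$$\|g\|^2=(2+o(1))a,\qquad\langle g,v\rangle=o(\sqrt a)\|v\|,\qquad\|H_0-a\Pi\|=o(a).$$

The proof is given in the appendix. In case (ii), the bound on the entries shows that
$$H_0-a\Pi\ \text{ has diagonal entries }o(a)\text{ and off-diagonal entries }O(a\log n/n).\tag{3}$$

## 3 Profile Likelihood Function

In this section $x_1,\dots,x_n\in\mathbb R^d$ are fixed, and any $d+1$ of them are affinely independent. A *joint ML estimator* is a minimizer of
$$L(\nu,\mu,\Sigma)=-\frac2n\sum_{i=1}^n\log f_\nu(x_i|\mu,\Sigma)-d\log(2\pi\mathrm e)$$
over $\nu\in[1,\infty)$, $\mu\in\mathbb R^d$ and positive definite $\Sigma$. A *critical point* is a zero of the gradient of $L$ with $\nu>1$.

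The range $\nu\ge1$ is that of [7, 9]. Some lower bound is necessary, since for $\nu<d/(n-1)$ we have $L(\nu,x_1,\alpha I)\to-\infty$ as $\alpha\to0$, compare [3].

Let $Z$ be the matrix with rows $z_i^{\mathrm T}=(x_i^{\mathrm T},1)$. For $t\in\mathbb R^n$ define
$$\Phi(t)=\log\Big|\frac1n\sum_i\mathrm e^{t_i}z_iz_i^{\mathrm T}\Big|-(d+1)\bar t,\qquad G(t)=\log\overline{\mathrm e^{t}}-\bar t\ \ge 0 .$$
Both functions are convex and do not change when a constant is added to $t$. The first one is Barthe's functional.

Let the columns of $B\in\mathbb R^{n\times m}$ span $\ker Z^{\mathrm T}$, and let $Q(t)$ be the orthogonal projection onto the range of $D_{\mathrm e^{-t/2}}B$. Write $H=\nabla^2\Phi$. The next lemma is essentially known [1, 6].

**Lemma 3.1.** On $\mathbf 1^\perp$, the function $\Phi$ is coercive and $H$ is positive definite. Further,
$$\Phi(t)=\log|B^{\mathrm T}D_{\mathrm e^{-t}}B|+m\bar t+\mathrm{const},\qquad\partial_i\Phi(t)=\frac mn-Q_{ii}(t),\tag{4}$$
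and $H(t)=\operatorname{diag}(Q_{ii}(t))-(Q_{ij}(t)^2)_{i,j}$. For all $s\in\mathbb R^n$,
$$\mathrm e^{-\operatorname{osc}s}H(t)\preceq H(t+s)\preceq\mathrm e^{\operatorname{osc}s}H(t),\tag{5}$$
and the same holds for $\nabla^2G$. If $\|s\|_\infty\le1$, then
$$\|H(t+s)-H(t)\|_\infty\le C\|s\|_\infty\min\big\{\max_iQ_{ii}(t),\ \max_i(1-Q_{ii}(t))\big\}.\tag{6}$$

*Proof.* By the Cauchy–Binet formula, $\mathrm e^{\Phi(t)}$ is a multiple of
$$\sum_{\#J=d+1}|Z_J|^2\exp\Big(\sum_{i\in J}(t_i-\bar t)\Big).$$
No minor $|Z_J|$ vanishes, which gives the first claim. The maximal minors of $B$ agree with the complementary minors of $Z$ up to signs and a common factor. This gives the formula for $\Phi$, and differentiation gives the gradient and the Hessian.

Let $V$ and $V'$ be orthonormal bases of the range and the kernel of $Q(t)$. Then $v^{\mathrm T}H(t)v=\|V'^{\mathrm T}D_vV\|_F^2$. Passing to $t+s$ replaces the matrix in this norm by
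$$(V'^{\mathrm T}D_{\mathrm e^{s}}V')^{-1/2}\;V'^{\mathrm T}D_vV\;(V^{\mathrm T}D_{\mathrm e^{-s}}V)^{-1/2},$$
which proves (5). The function $G$ is the special case $Z=\mathbf 1$.

Finally,
$$Q(t+s)=D_{\mathrm e^{-s/2}}V(V^{\mathrm T}D_{\mathrm e^{-s}}V)^{-1}V^{\mathrm T}D_{\mathrm e^{-s/2}}.$$
Its $i$-th row has norm at most $C\sqrt{Q_{ii}(t)}$ and differs from that of $Q(t)$ by at most $C\|s\|_\infty\sqrt{Q_{ii}(t)}$. The Cauchy–Schwarz inequality gives the first bound in (6). The second follows in the same way from $I-Q$, which has the same squared off-diagonal entries. $\square$

Since $H$ is a graph Laplacian, integration along a segment yields a comparison principle:
$$t_i-t_i'=\max_j(t_j-t_j')\quad\Longrightarrow\quad\partial_i\Phi(t)\ge\partial_i\Phi(t').\tag{7}$$

From now on $\lambda=\nu-1$. Let $t_\nu$ minimize $\Phi+\lambda G$, and let $M(\nu)$ be the minimum. By Lemma 3.1, $t_\nu$ is unique up to an additive constant, and $\Pi t_\nu$ depends smoothly on $\nu\ge1$. Put
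$$u=\mathrm e^{t_\nu}\big/\,\overline{\mathrm e^{t_\nu}},\qquad\gamma(\nu)=G(t_\nu)=\frac1n\sum_i(u_i-1-\log u_i).$$
Then $\nabla G(t_\nu)=(u-\mathbf 1)/n$. The optimality condition and its derivative give
$$n\nabla\Phi(t_\nu)=\lambda(\mathbf 1-u),\qquad M'=\gamma,\qquad\gamma'=-\nabla G^{\mathrm T}(H+\lambda\nabla^2G)^{-1}\nabla G\le0,\tag{8}$$
where the inverse is taken on $\mathbf 1^\perp$.

**Lemma 3.2.** The profile $\mathcal L(\nu)=\min_{\mu,\Sigma}L(\nu,\mu,\Sigma)$ equals $K(\nu)+M(\nu)$. At the minimizing $(\mu,\Sigma)$ we have $u_i=(\nu+d)/(\nu+\delta_i)$, where $\delta_i$ is the value of $\delta$ at $x_i$. The critical points of $L$ correspond bijectively to the zeros in $(1,\infty)$ of
$$\mathcal L'=\gamma-k_d .$$

*Proof.* The function $2\log\Gamma(\nu/2)-\nu\log(\nu/2)+\nu$ is a primitive of $-\varphi$. Therefore
$$L=K(\nu)-\nu-d+\log|\Sigma|+\min_{u>0}\frac1n\sum_i\big(u_i(\nu+\delta_i)-(\nu+d)\log u_i\big),$$
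with the minimum attained at $u_i=(\nu+d)/(\nu+\delta_i)$.

For fixed $u$, the optimal $\mu$ is the weighted mean, and the optimal scatter is $\Sigma=\frac1n\sum_iu_i(x_i-\mu)(x_i-\mu)^{\mathrm T}$. Then $\frac1n\sum_i u_i\delta_i=d$ and $|\Sigma|=|\frac1n\sum_iu_iz_iz_i^{\mathrm T}|/\bar u$. Among the multiples of $u$, the best one has $\bar u=1$. With $t=\log u$, what remains is $K+\Phi(t)+\lambda G(t)$.

By the theorem from [7, 9] recalled in the introduction, the only critical point of $L(\nu,\cdot,\cdot)$ is its minimizer. At this point $\partial_\nu L=\mathcal L'(\nu)$. $\square$

Large $\nu$ is governed by
$$\tau=n\|\nabla\Phi(0)\|^2,\qquad\Lambda=n\max_iQ_{ii}(0)\ge m .$$
The number $\tau+d^2$ is Mardia's sample kurtosis [11].

**Lemma 3.3.** For $\nu\ge1$ the following holds.

1. $\operatorname{osc}(t_\nu-t_1)\le\operatorname{osc}t_1$.
2. $\Phi(t_\nu)-\Phi(t_1)\le\lambda\sqrt{\gamma(\nu)}\,\operatorname{osc}t_1$.
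3. $0\le\Phi(0)-M(\nu)\le\tau/\lambda$ if $\lambda\ge m$.
4. $\gamma(\nu)=(1+O(\Lambda/\lambda))\,\tau/(2\lambda^2)$ if $\lambda\ge C\Lambda$.

*Proof.* We may assume $\lambda>0$ and normalize so that $\mathrm e^{t_\nu}=u$.

1. At an index where $t_\nu-t_1$ is maximal, (7) and (8) give $u_i\le1$. Hence $\max(t_\nu-t_1)\le-\min t_1$. In the same way, $\min(t_\nu-t_1)\ge-\max t_1$.

2. By convexity, the left side is at most $\frac12\|\nabla\Phi(t_\nu)\|_1\operatorname{osc}(t_\nu-t_1)$. By (8) and Pinsker's inequality, $\|\nabla\Phi(t_\nu)\|_1\le\lambda\sqrt{2\gamma}$.

3. By (4), $q=\frac1n\mathbf 1-\nabla\Phi(0)/\lambda$ is a probability vector. Jensen's inequality gives
$$G(t)\ge\langle q-\tfrac1n\mathbf 1,t\rangle-\sum_iq_i\log(nq_i)\ge-\frac{\langle\nabla\Phi(0),t\rangle}\lambda-\frac\tau{\lambda^2}.$$
Multiply by $\lambda$ and add $\Phi(t)\ge\Phi(0)+\langle\nabla\Phi(0),t\rangle$. The bound $M\le\Phi(0)$ follows from the choice $t=0$.

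4. By (4) and (8), $\lambda(u_i-1)=nQ_{ii}(t_\nu)-m\ge-\Lambda$. Where $u_i$ is maximal, (7) gives $Q_{ii}(t_\nu)\le Q_{ii}(0)$. Thus $\|u-\mathbf 1\|_\infty\le\Lambda/\lambda$. By (5), $\|H\|\le C\Lambda/n$ on the segment from $0$ to $t_\nu$. Consequently
$$\lambda\|u-\mathbf 1\|=n\|\nabla\Phi(t_\nu)\|=\sqrt{n\tau}+O(\Lambda\|u-\mathbf 1\|).$$
It remains to use $\gamma=(1+O(\Lambda/\lambda))\|u-\mathbf 1\|^2/(2n)$. $\square$

By part 3, $\mathcal L(\infty):=\lim_{\nu\to\infty}\mathcal L(\nu)=\Phi(0)$, which is the value of the Gaussian fit. Hence
$$\mathcal L(\nu)-\mathcal L(\infty)=K(\nu)-\int_\nu^\infty\gamma .\tag{9}$$
A joint ML estimator exists if and only if (9) is nonpositive for some $\nu\ge1$.

## 4 Joint Maximum Likelihood Estimators

We now draw the samples at random. Fix $\varepsilon\in(0,1)$.

**Assumption 4.1.** We have $d\to\infty$ and $d+2\le n\le d^{1/\varepsilon}$. The samples are independent with law $T_{\nu_0}(\mu_0,\Sigma_0)$, where $\nu_0\in[1+\varepsilon,\infty]$. The quantities $n,\nu_0,\mu_0,\Sigma_0$ may depend on $d$.

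Define
$$S=1+\kappa\varphi(\nu_0),\qquad S_*(c)=\inf_{x>0}\Big(1+\frac1{(1-c)x}\Big)\log(1+x),\qquad\sigma=(1-c)\Big(1+\frac\kappa{\nu_0}\Big).$$
We show that

- the threshold for existence of a minimizer is $S=S_*(c)$;
- the threshold for a minimizer to be the only critical point is $\sigma=1$, that is, $\nu_0=\frac d{d+1}\cdot\frac{m^2}n$.

By passing to subsequences, it suffices to treat three cases separately:
$$\text{(I)}\ \ m\ge\ell^9,\ \nu_0\ge\ell;\qquad\text{(II)}\ \ m\ge\ell^9,\ \nu_0<\ell;\qquad\text{(III)}\ \ m<\ell^9 .$$
Assumption 4.1 is in force for the rest of the paper. It implies that $d$ eventually exceeds every fixed power of $\ell$.

### 4.1 The Profile Likelihood of Random Samples

Write $x_i=\mu_0+\Sigma_0^{1/2}N_i/\sqrt{y_i}$ and condition on a vector $y$ satisfying (2). Put $b=\sqrt y/\|\sqrt y\|$. The range of $D_{\sqrt y}Z$ is spanned by $b$ and $d$ independent standard Gaussian vectors. Its orthogonal complement is thus a uniformly distributed $m$-dimensional subspace of $b^\perp$. So we can take $B=D_{\sqrt y}U$ with $U$ as in Section 2.2, and
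$$Q(\log y)=Q,\qquad\nabla\Phi(\log y)=g,\qquad H(\log y)=H_0 .$$

For moderate $\nu$, the weights $u_i$ recover the hidden variables $y_i$.

**Lemma 4.2.** In cases I and II, whp the vectors $s_\nu=\Pi(t_\nu-\log y)$ satisfy $\|s_\nu\|_\infty\le(\log n)^{-2}$ for all $\nu\in[1,\kappa/\ell]$. Moreover, $\|as_1+g\|=o(\sqrt a)$.

*Proof.* For $v\perp\mathbf 1$, Lemma 2.1 gives $a\|v\|\le2\sqrt n\|H_0v\|_\infty$. By (3),
$$a\|v\|_\infty\le2\|H_0v\|_\infty+Ca\log n\,\|v\|/\sqrt n .$$
Hence $\|H_0^{-1}\|_\infty\le C\log n/a$ on $\mathbf 1^\perp$.

Consider $F(s)=\nabla(\Phi+\lambda G)(\log y+s)$ on the ball $\{s\perp\mathbf 1:\|s\|_\infty\le(\log n)^{-2}\}$. By (2), both $\|\nabla G\|_\infty$ and $\|\nabla^2G\|_\infty$ are at most $C\log n/n$ there. For $\lambda\le\kappa/\ell$, Lemma 2.1 and (6) therefore give
$$\|F(0)\|_\infty\le Ca\log n/\ell,\qquad\|DF(s)-H_0\|_\infty\le Ca(\log n)^{-2}.$$
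So the map $s\mapsto s-H_0^{-1}F(s)$ has Lipschitz constant $O(1/\log n)$ and moves $0$ by $O((\log n)^{-4})$. It has a fixed point in the ball, which must be $s_\nu$.

By (5), $\|H-a\Pi\|=o(a)$ at all points $\log y+s$ with $s$ in the ball. For $\lambda=0$ we obtain $\|g+as_1\|=o(a\|s_1\|)$. The last claim follows since $\|g\|=O(\sqrt a)$. $\square$

**Lemma 4.3.** In case I, whp and uniformly in $\nu\ge1$,
$$\gamma(\nu)=(1+o(1))\frac{\kappa S}{(\kappa+\nu)^2},\qquad\frac{\gamma'(\nu)}{\gamma(\nu)}=-\frac{2+o(1)}{\kappa+\nu}.$$

*Proof.* Choose $t_\nu\perp\mathbf 1$. By (2), $\|\log y\|_\infty=o(1)$ and $\|\Pi\log y\|^2=(2+o(1))n/\nu_0$. By Lemmas 2.1 and 4.2, $\|s_1\|^2=(2+o(1))n/\kappa$ and $\langle s_1,\Pi\log y\rangle=o(\|s_1\|\|\Pi\log y\|)$. Thus
$$\frac{\|t_1\|^2}{2n}=(1+o(1))\Big(\frac1{\nu_0}+\frac1\kappa\Big)=(1+o(1))\frac S\kappa .$$

Lemma 3.3(1) shows that $\operatorname{osc}t_\nu=o(1)$ uniformly in $\nu$. By (5), on the convex hull of $0$ and all $t_\nu$ we have $nH=\kappa(I+o(1))$ and $n\nabla^2G=I+o(1)$, as operators on $\mathbf 1^\perp$. Since $\nabla\Phi(t_1)=0$ and $\nabla G(0)=0$, the optimality condition becomes
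$$\kappa(I+o(1))(t_\nu-t_1)+\lambda(I+o(1))t_\nu=0 .$$
Hence $\|t_\nu\|=(1+o(1))\kappa\|t_1\|/(\kappa+\nu)$. Both claims now follow from (8), together with $\gamma=(1+o(1))\|t_\nu\|^2/(2n)$ and $\|\nabla G(t_\nu)\|=(1+o(1))\|t_\nu\|/n$. $\square$

In case II, the vector $t_\nu$ leaves the neighborhood of $\log y$ as $\nu$ grows. Lemma 3.3(2) still provides a lower bound for $\gamma$.

**Lemma 4.4.** In case II, whp and uniformly in $\nu\in[1,\kappa/\ell]$, we have $\gamma=(1+o(1))\varphi(\nu_0)$ and $\nu\gamma'/\gamma=o(1)$. Moreover, whp
$$\gamma(\nu)\ge\frac{\kappa^2}{\ell^7\nu^2}\qquad\text{for all }\nu\ge\kappa/\ell .\tag{10}$$

*Proof.* Let $\nu\le\kappa/\ell$. By Lemma 4.2 and (2), $n^{-4}\le u_i\le C\log n$. Hence $H+\lambda\nabla^2G=a(I+o(1))$ on $\mathbf 1^\perp$, and (8) gives
$$-\gamma'=(1+o(1))\frac{\|u-\mathbf 1\|^2}{n\kappa}.$$
For $u_i$ in this range, $(u_i-1)^2$ and $u_i-1-\log u_i$ agree up to a factor $C\log n$. Therefore
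$$\frac1{C\kappa\log n}\le-\frac{\gamma'}{\gamma}\le\frac{C\log n}\kappa .\tag{11}$$
Since $\|s_1\|/\sqrt n=O(\kappa^{-1/2})$ and $\varphi(\nu_0)\ge1/\ell$, we also have
$$\gamma(1)=G(\log y)+O(\kappa^{-1/2}\log n)=(1+o(1))\varphi(\nu_0).$$
Together with the upper bound in (11), this proves the first two claims.

By (8), $\frac{\mathrm d}{\mathrm d\nu}\Phi(t_\nu)=-\lambda\gamma'\ge0$. We integrate over $[1,\kappa/\ell]$ and use the lower bound in (11). This gives
$$\Phi(t_\nu)-\Phi(t_1)\ge\frac{\kappa}{C\ell^3\log n}\qquad\text{for all }\nu\ge\kappa/\ell .$$
As $\operatorname{osc}t_1\le C\log n$, Lemma 3.3(2) yields $\nu^2\gamma\ge\kappa^2/(C\ell^6\log^4n)$, and (10) follows. $\square$

It remains to study a small excess $m$.

**Lemma 4.5.** Let $m\le n/\ell$. Then whp $\Lambda\le Cm\log^2n$, and
$$\sqrt\tau=(1+o(1))\,m\sqrt{2/\nu_0}+O_P(\sqrt m),\qquad\frac\tau{2d}=(1+o(1))\sigma+o(1).\tag{12}$$
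In case III,
$$\Phi(0)-M(1)=m\varphi(\nu_0)+o(\log n).\tag{13}$$
If in case III also $m\to\infty$, then $\gamma(1)\le\varphi(\nu_0)+o(1)$.

*Proof.* *Step 1: the bound on $\Lambda$ and (12).* Put $\eta=\|U^{\mathrm T}D_yU-I\|$. By Lemma 2.1(i) and (2),
$$\eta\le C\nu_0^{-1/2}\log n\sqrt{(m+\log n)/n}=o(1)\,\nu_0^{-1/2}.$$
Since $B=D_{\sqrt y}U$, we have $Q_{ii}(0)=(1+O(\eta))y_iQ_{ii}$. This bounds $\Lambda$. With $\xi_i=\frac nmQ_{ii}-1$,
$$\tfrac nmQ_{ii}(0)-1=(y_i-1)+y_i\xi_i+O(\eta)\,y_i(1+\xi_i).$$
The root mean square of the left side over $i$ is $\sqrt\tau/m$. For the three terms on the right it is $(1+o(1))\sqrt{2/\nu_0}$, $O_P(m^{-1/2})$ and $O_P(\eta)$, respectively. This proves the first part of (12). The second follows since $n\sim d$ and $\kappa\sim m$.

*Step 2: proof of (13).* In case III, (4) and (2) give
$$\Phi(0)-\Phi(\log y)=\log|U^{\mathrm T}D_yU|-m\,\overline{\log y}=m\varphi(\nu_0)+o(1).$$
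By the Cauchy–Binet formula and the inequality of arithmetic and geometric means, every $s\in\mathbb R^n$ satisfies
$$\Phi(\log y+s)-\Phi(\log y)\ge\log\binom nm+\binom nm^{-1}\sum_{\#J=m}\log|U_J|^2=:-X .$$
Thus $0\le\Phi(\log y)-M(1)\le X$.

We realize $U=W(W^{\mathrm T}W)^{-1/2}$, where $W=(I-bb^{\mathrm T})\Omega$ and $\Omega\in\mathbb R^{n\times m}$ is standard Gaussian. By Bartlett's decomposition, $|W_J|^2$ is distributed as $(1-\|b_J\|^2)\prod_{j=1}^m\chi_j^2$, and $|W^{\mathrm T}W|$ as $\prod_{j=1}^m\chi^2_{n-j}$. Since $\mathbb E\log\chi_j^2=\log j-\varphi(j)$,
$$\mathbb EX\le\sum_{j=1}^m\varphi(j)+o(1)=O(\log\log n).$$
Markov's inequality proves (13).

*Step 3: the bound on $\gamma(1)$.* Let $m\to\infty$, and let $w_i$ and $\omega_i$ be the rows of $W$ and $\Omega$. Whp $\max_i\|w_i-\omega_i\|\le n^{-1/3}$ and $\min_i\|\omega_i\|\ge n^{-1/12}$. For symmetric $m\times m$ matrices $E$ with trace zero, put
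$$F(E)=\frac1n\sum_i\log\frac{w_i^{\mathrm T}\exp(E)w_i}{\|w_i\|^2}.$$
Let $\zeta$ be uniform on the unit sphere of $\mathbb R^m$. Replace $w_i$ by $\omega_i$ and apply Hoeffding's inequality on a $1/n$-net with $\exp(Cm^2\log n)$ points. Whp, uniformly in $\|E\|_F\le1$,
$$F(E)\ge\mathbb E\log(\zeta^{\mathrm T}\exp(E)\zeta)-Cn^{-1/4}\ge\frac{\|E\|_F^2}{Cm}-Cn^{-1/4}.\tag{14}$$
The second inequality is Taylor's formula for $\alpha\mapsto\log(\zeta^{\mathrm T}\exp(\alpha E)\zeta)$. The first derivative at $0$ has mean zero. On $[0,1]$ the second derivative is at least $\mathrm e^{-2}(\|E\zeta\|^2-(\zeta^{\mathrm T}E\zeta)^2)$, and the bracket has mean $\|E\|_F^2/(m+2)$.

Now choose $E$ with trace zero such that $\exp(-E)$ is a multiple of $B^{\mathrm T}D_{\mathrm e^{-t_1}}B$, where $B=D_{\sqrt y}W$. The equations $Q_{ii}(t_1)=m/n$ say that $\mathrm e^{t_1}$ is a multiple of $(y_iw_i^{\mathrm T}\exp(E)w_i)_i$. Consequently, $\exp(-E)$ solves Tyler's equation [15]
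$$\exp(-E)=\frac mn\sum_i\frac{w_iw_i^{\mathrm T}}{w_i^{\mathrm T}\exp(E)w_i}.$$
So the convex function $\alpha\mapsto F(\alpha E)$ has derivative $\operatorname{tr}E/m=0$ at $\alpha=1$. It is therefore nonpositive on $[0,1]$. By (14) this forces $\|E\|_F<1$, and then $F(E)\ge-o(1)$.

Finally, $\frac1nW^{\mathrm T}D_yW=I+o(1)$ and $\operatorname{tr}\exp(E)\le m+1$. Also $\frac1n\sum_i\log\|w_i\|^2=\log m+o(1)$. Hence
$$\gamma(1)=\log\operatorname{tr}\Big(\exp(E)\frac{W^{\mathrm T}D_yW}n\Big)-\overline{\log y}-\frac1n\sum_i\log\|w_i\|^2-F(E)\le\varphi(\nu_0)+o(1).\qquad\square$$

We have $k_d(1)\to\varphi(1)>\varphi(1+\varepsilon)$. Lemmas 4.3–4.5 therefore show that in all three cases
$$\mathcal L'(1)<0\quad\text{whp, provided that }m\to\infty .\tag{15}$$

### 4.2 Existence

**Lemma 4.6.** The function $S_*$ is continuous. It equals $\frac1{1-c}$ for $c\le\frac12$ and lies strictly between $4c$ and $\frac1{1-c}$ for $c>\frac12$. Further, $S_*(c)\le2\log(1+\frac1{1-c})$, and $S_*(c)\sim\log\frac1{1-c}$ as $c\to1$.

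*Proof.* Continuity holds because $S_*$ is nondecreasing and $(1-c)S_*$ is nonincreasing.

The expression under the infimum is the average of $A^2/(A-c)$ over $1\le A\le1+(1-c)x$ with respect to $\mathrm dA/A^2$. On $(c,\infty)$, the function $A^2/(A-c)$ decreases up to $A=2c$, where it equals $4c$, and increases afterwards. This gives the claims for $c\le\frac12$ and $c>\frac12$.

Put $h=\log\frac1{1-c}$. The choices $x=\mathrm e^h$ and $x=h\mathrm e^h$ give the two upper bounds. For $x\ge\mathrm e^h$ the expression is at least $\log(1+x)\ge h$. For $x\le\mathrm e^h$ it is at least $\mathrm e^h\log(1+x)/x\ge h$. $\square$

**Theorem 4.7 (Existence).** Let Assumption 4.1 hold.

(i) If $S\ge(1+\varepsilon)S_*(c)$, then whp $L$ has a minimizer, and every minimizer is a critical point.

(ii) If $S\le(1-\varepsilon)S_*(c)$, then whp $\mathcal L(\nu)>\mathcal L(\infty)$ for all $\nu\ge1$. In particular, $L$ has no minimizer.

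*Proof.* We determine the sign of (9). In (i) we have $m\to\infty$, so (15) excludes minimizers with $\nu=1$.

*Case I.* By Lemma 4.3, $\int_\nu^\infty\gamma=(1+o(1))\kappa S/(\kappa+\nu)$ uniformly in $\nu$. The substitution $x=d/\nu$ shows that
$$S_*(c)=\inf_{\nu>0}f(\nu),\qquad f(\nu)=(1+\nu/\kappa)\log(1+d/\nu).$$
By (1), $K(\nu)\ge\kappa S_*(c)/(\kappa+\nu)$, which proves (ii).

For $\nu\le\sqrt\kappa$ we have $f(\nu)\ge f(\sqrt\kappa)/(1+\kappa^{-1/2})$. So some $\nu\ge\sqrt\kappa$ satisfies $f(\nu)\le(1+o(1))S_*(c)$. For this $\nu$, (1) gives $K(\nu)\le(1+o(1))\kappa S_*(c)/(\kappa+\nu)$, which proves (i).

*Case II.* Here $S\ge\kappa/\ell$ while $S_*(c)=O(\log n)$, so only (i) can occur. By Lemma 4.4, $\int_1^\infty\gamma\ge\kappa/(2\ell^2)>K(1)$.

*Case III.* Here $S_*(c)\sim\log n$ and $\kappa\sim m$. Under the hypothesis of (i), relation (13) gives
$$\int_1^\infty\gamma=\Phi(0)-M(1)\ge(1+\tfrac\varepsilon2)\log n>K(1).$$
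Under the hypothesis of (ii), it gives for $\nu\le\ell^{10}$
$$\int_\nu^\infty\gamma\le(1-\tfrac\varepsilon2)\log n<\log(d/\ell^{10})\le K(\nu).$$
Moreover, (12) yields $\tau=O_P(mS)=o(\ell^{10})$. For $\nu>\ell^{10}$, Lemma 3.3(3) therefore gives
$$\int_\nu^\infty\gamma\le\frac\tau\lambda<\frac12\min\Big(1,\frac d\nu\Big)\le K(\nu).\qquad\square$$

### 4.3 Uniqueness

**Theorem 4.8 (Uniqueness of the Critical Point).** Let Assumption 4.1 hold.

(i) If $\sigma\ge1+\varepsilon$, then whp $L$ has exactly one critical point, and this point is its unique minimizer.

(ii) If $\sigma\le1-\varepsilon$, then whp $\mathcal L'(\nu)<0$ for all sufficiently large $\nu$, so that $\nu=\infty$ is a local minimizer of $\mathcal L$. On this event, if $L$ has a minimizer, then it also has a critical point which is not a minimizer.

*Proof.* Put $R=\gamma/k_d$, so that $\mathcal L'$ has the sign of $R-1$. For (i), we know from (15) that $R(1)<1$. It suffices to show that $R>1$ for large $\nu$, and that $R'>0$ wherever $R=1$.

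*Case I.* For $\nu\le\sqrt\ell$ we have $\gamma\le2/\ell<k_d$. For $\nu\ge\sqrt\ell$, put $A=1+\kappa/\nu$. Lemma 4.3 and (1) give, uniformly,
$$R=(1+o(1))\frac{S(A-c)}{A^2},\qquad\frac{\nu R'}R=1-\frac2A+\frac{1-c}{A-c}+o(1).\tag{16}$$
Moreover, $S(1-c)=(1+o(1))\sigma$. Letting $A\to1$, we see that for large $\nu$ we have $R>1$ in (i) and $R<1$ in (ii).

In (i), every point with $R=1$ satisfies $\frac{1-c}{A-c}\ge(1+\frac\varepsilon2)A^{-2}$. At such a point,
$$\frac{\nu R'}R\ge1-\frac2A+\frac{1+\varepsilon/2}{A^2}+o(1)\ge1-\frac1{1+\varepsilon/2}+o(1)>0 .$$

*Case II, part (i).* On $[1,\kappa/\ell]$, Lemma 4.4 gives $\nu R'/R\ge\frac12-o(1)$. We show that $R>1$ on $[\kappa/\ell,\infty)$.

By (10) and $k_d\le2\min(1/\nu,d/\nu^2)$, this holds for $\nu<\kappa^2/(2\ell^7)$. If $\kappa^2>2\ell^7d$, it holds for all $\nu\ge\kappa/\ell$.

Otherwise $m/n=\kappa/d\le1/\ell$, so Lemma 4.5 applies. The remaining $\nu$ satisfy $\nu\ge\kappa^2/(2\ell^7)\ge m\ell$, so that $\Lambda/\lambda=o(1)$. Lemma 3.3(4), (1) and (12) give
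$$R(\nu)\ge(1+o(1))\frac\tau{2d}>1 .$$

*Cases II and III, part (ii).* In case III we have $\sigma\to0$, so that (i) does not occur. In case II, $\sigma\le1$ implies $\kappa^2\le d\ell$. In both cases $m\le n/\ell$. By Lemma 3.3(4) and (12), $\lim_{\nu\to\infty}R(\nu)=\tau/(2d)<1$.

Finally, suppose in (ii) that $\hat\nu$ minimizes $\mathcal L$. For large $\nu$ we have $\mathcal L(\hat\nu)\le\mathcal L(\infty)<\mathcal L(\nu)$. Thus the maximum of $\mathcal L$ over $[\hat\nu,\infty]$ is attained at an interior point. By Lemma 3.2 this gives a critical point of $L$, and it is not a minimizer. $\square$

**Corollary 4.9 (Fixed Degrees of Freedom).** Let Assumption 4.1 hold with fixed $\nu_0<\infty$.

- A joint ML estimator exists whp if $m\ge(1+\varepsilon)\log d/\varphi(\nu_0)$. Whp none exists if $m\le(1-\varepsilon)\log d/\varphi(\nu_0)$.
- The conclusion of Theorem 4.8(i) holds if $m\ge(1+\varepsilon)\sqrt{\nu_0d}$. That of Theorem 4.8(ii) holds if $m\le(1-\varepsilon)\sqrt{\nu_0d}$.

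*Proof.* For $m<\ell^9$ we have $\kappa\sim m$ and $S_*(c)\sim\log d$. For $m\ge\ell^9$ we have $S/S_*(c)\to\infty$. The number $\sigma=\kappa/d+\kappa^2/(\nu_0d)$ increases with $m$, and it equals $m^2/(\nu_0d)+o(1)$ for $m=O(\sqrt d)$. Now apply both theorems with $\varepsilon/2$ in place of $\varepsilon$. $\square$

When $m$ is of order $d$ and $\nu_0$ is at least of order $d$, formula (16) determines every critical point.

**Theorem 4.10 (Phase Diagram).** Let Assumption 4.1 hold. Suppose that $c$ and $S$ converge to limits in $(0,1)$ and $[1,\infty)$, denoted by the same letters. For $S>4c$ put $A_\pm=\frac12(S\pm\sqrt{S^2-4cS})$. Whp the following holds.

(i) If $S>\frac1{1-c}$, then $L$ has exactly one critical point. It is the minimizer, and $\kappa/\nu=A_+-1+o(1)$ there.

(ii) If $c>\frac12$ and $4c<S<\frac1{1-c}$, then $L$ has exactly two critical points, with $\kappa/\nu=A_\pm-1+o(1)$. The one belonging to $A_+$ is a local minimizer, and the other is a saddle point. The local minimizer is global if $S>S_*(c)$, and it is not if $S<S_*(c)$.

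(iii) If $c\le\frac12$ and $S<\frac1{1-c}$, or if $c>\frac12$ and $S<4c$, then $L$ has no critical point.

*Proof.* We are in case I. By (16), for $\nu\ge\sqrt\ell$ the function $R$ and its logarithmic derivative converge uniformly to those of $\rho=S(A-c)/A^2$. For $\nu\le\sqrt\ell$ we know that $R<1$.

We have $\rho\ne1$ at $A=1$, and $\rho\to0$ as $A\to\infty$. The equation $\rho=1$ reads $A^2-SA+Sc=0$. In $(1,\infty)$ it has the single root $A_+$ in (i), the two roots $A_\pm$ in (ii), and no root in (iii). These roots are simple. Hence $R-1$ has exactly one zero near each of them, and no other zeros.

As $\nu$ increases, $\mathcal L'$ changes from negative to positive near $A_+$, and from positive to negative near $A_-$. The last claim in (ii) follows from Theorem 4.7. $\square$

**Remark 4.11.** In (i) and (ii), the local minimizer $\hat\nu$ satisfies
$$\frac{\hat\nu}{\nu_0}\to\frac{S-1}{A_+-1}>1 .$$
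The likelihood thus reports tails that are too light.

For $c\le\frac12$, the limit of $\hat\nu/d$ tends to infinity as $S$ decreases to $S_*(c)$. For $c>\frac12$ it stays bounded, because $A_+>2c>1$, and the estimator jumps to the Gaussian fit. For example, let $c=\frac34$. Two critical points appear at $S=3$, one of them becomes optimal at $S\approx3.22$, and the other disappears at $S=4$.

## 5 Corrected Myriad Filter

Lemma 4.3 explains the failure. The function $\gamma$ decays on the scale $\kappa$, but the likelihood compares it with $k_d$. We therefore replace $k_d$ by $k_\kappa$. This amounts to minimizing
$$\tilde L(\nu,\mu,\Sigma)=L(\nu,\mu,\Sigma)-\int_{\nu+\kappa}^{\nu+d}\varphi ,$$
whose profile has the derivative $\gamma-k_\kappa$. The equations for $\mu$ and $\Sigma$ do not change.

> **Algorithm 1 (Corrected Myriad Filter).**
> Input: $x_1,\dots,x_n\in\mathbb R^d$ and $\nu^{(0)}\ge1$. Set $\kappa=d(n-d-1)/n$. For $r=0,1,\dots$:
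> 1. Compute the minimizer $(\mu_r,\Sigma_r)$ of $L(\nu^{(r)},\cdot,\cdot)$, for instance by the filter of [9].
> 2. Set $u_i=(\nu^{(r)}+d)/(\nu^{(r)}+\delta_i)$, with $\delta_i$ evaluated at $(\mu_r,\Sigma_r)$.
> 3. Solve $k_\kappa(\nu)=\frac1n\sum_i(u_i-1-\log u_i)$ for $\nu$ and set $\nu^{(r+1)}=\max(\nu,1)$.

With $d$ in place of $\kappa$, the equation in step 3 is the update of [5, Algorithm 3].

**Theorem 5.1 (Uniqueness, Consistency and Convergence).** Let Assumption 4.1 hold with $m\ge d^\varepsilon$ and $\nu_0\le\kappa/\varepsilon$. Then whp $\tilde L$ has exactly one critical point $(\tilde\nu,\tilde\mu,\tilde\Sigma)$. It is the unique minimizer of $\tilde L$, and Algorithm 1 converges to it for every $\nu^{(0)}\ge1$. Moreover, $\tilde\nu/\nu_0\to1$ in probability.

*Proof.* Put $\tilde R=\gamma/k_\kappa$. Case III does not occur.

*Case I.* As before, $\tilde R<1$ for $\nu\le\sqrt\ell$. For larger $\nu$, Lemma 4.3 and (1) give, with $A=1+\kappa/\nu$,
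$$\tilde R=(1+o(1))\frac SA,\qquad\frac{\nu\tilde R'}{\tilde R}=1-\frac1A+o(1).$$
Since $S\ge1+\varepsilon$, we have $\tilde R>1$ for large $\nu$. Wherever $\tilde R=1$, we have $A=(1+o(1))S$ and hence $\tilde R'>0$. So there is exactly one such point $\tilde\nu$, and
$$\kappa/\tilde\nu=(1+o(1))(S-1)=(1+o(1))\kappa/\nu_0 .$$

*Case II.* On $[1,\kappa/\ell]$, Lemma 4.4 gives $\tilde R=(1+o(1))\varphi(\nu_0)/\varphi(\nu)$ and $\nu\tilde R'/\tilde R\ge\frac12-o(1)$. In particular $\tilde R(1)<1$. On $[\kappa/\ell,\infty)$, the bound (10) gives $\tilde R\ge\kappa/(2\ell^7)>1$. Again there is exactly one solution $\tilde\nu$ of $\tilde R=1$. It satisfies $\varphi(\tilde\nu)=(1+o(1))\varphi(\nu_0)$, and $-\nu\varphi'/\varphi\ge\frac12$ yields $\tilde\nu/\nu_0\to1$.

In both cases the profile of $\tilde L$ decreases strictly up to $\tilde\nu$ and increases strictly afterwards.

Algorithm 1 iterates the map $\nu\mapsto\max\{1,k_\kappa^{-1}(\gamma(\nu))\}$. Here $k_\kappa$ is a decreasing bijection of $(0,\infty)$, and $\gamma$ is positive and nonincreasing. So the map is continuous and nondecreasing. It lies above the identity on $[1,\tilde\nu)$ and below it on $(\tilde\nu,\infty)$. Hence $\nu^{(r)}\to\tilde\nu$ monotonically. The pair $(\mu_r,\Sigma_r)$ depends continuously on $\nu^{(r)}$ and converges as well. $\square$

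Since $\varepsilon$ is arbitrary, the theorem covers every point of the phase diagram in Theorem 4.10 with $S>1$. This includes the points at which the uncorrected likelihood has no critical point.

## 6 Conclusion

For Student-$t$ samples in high dimensions, with $n$ at most polynomial in $d$ and $\nu\ge1$, the joint ML estimator exists above the threshold $S=S_*(c)$. It is the only critical point above the threshold $\sigma=1$. Between the two, the Gaussian fit is a spurious local optimum. In the range of Theorem 5.1, replacing $d$ by $d(n-d-1)/n$ in the equation for $\nu$ removes the spurious optimum, the nonexistence and the bias.

The results are asymptotic, and we have not studied the behavior at the thresholds themselves. When $d/n\to0$, only the positive statements have content. Nonuniform weights remain open, as do samples chosen by a similarity search, which are no longer independent.

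## Appendix: Proof of Lemma 2.1

We use concentration on the special orthogonal group [12, Chapter 5]. If $f(U)$ is $\beta$-Lipschitz in the Frobenius norm, then
$$\mathbb P(|f-\mathbb Ef|>x)\le2\exp\big(-nx^2/(C\beta^2)\big).\tag{17}$$
In particular, $\operatorname{Var}f\le C\beta^2/n$. For $f\ge0$ we may thus replace $\mathbb Ef$ by $(\mathbb Ef^2)^{1/2}$, with an error $C\beta/\sqrt n$.

For a unit vector $v$, the variable $\|U^{\mathrm T}v\|^2$ is $1-\langle b,v\rangle^2$ times a $\mathrm{Beta}(\frac m2,\frac d2)$ variable. The latter has mean $\frac m{n-1}$ and variance $\frac{2md}{(n-1)^2(n+1)}$.

**(i)** The moment bound follows from these formulas. Apply (17) to $\|U^{\mathrm T}v\|$ for all $v=e_i$ and $v=(e_i\pm e_j)/\sqrt2$. Whp all of them satisfy
$$\big|\|U^{\mathrm T}v\|-\sqrt{m/n}\big|\le C\sqrt{\log n/n}.\tag{18}$$
This bounds $Q_{ii}$.

For a unit vector $w\in\mathbb R^m$, the function $w^{\mathrm T}U^{\mathrm T}D_vUw$ is $2\|v\|_\infty$-Lipschitz and has mean $\bar v+O(\|v\|_\infty/n)$. Applying (17) on a $\frac14$-net with $9^m$ points proves the last claim.

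**(ii)** Suppose first that $m\le d$, so that $a$ is of order $m/n$. The bound on the entries follows from (18) by polarization.

The beta moments give $\|\mathbb Eg\|=o(\sqrt a)$ and $\mathbb E\|g\|^2=(2+o(1))a$. The map $U\mapsto g$ is $2$-Lipschitz, and $n^{-1/2}=o(\sqrt a)$. So (17) gives both claims on $g$.

For the Hessian, consider
$$f_v=(v^{\mathrm T}H_0v)^{1/2}=\|(I-UU^{\mathrm T})D_vU\|_F,\qquad f_v^2=\operatorname{tr}(D_v^2Q)-\operatorname{tr}(D_vQD_vQ).$$
This function of $U$ is $4\|v\|_\infty$-Lipschitz. By orthogonal invariance, every symmetric operator $D$ on $b^\perp$ satisfies
$$\mathbb E\operatorname{tr}(DQDQ)=\alpha_1\operatorname{tr}D^2+\alpha_2(\operatorname{tr}D)^2 .$$
Taking for $D$ the identity and a projection of rank one, we find
$$\alpha_2=\frac{md}{(n-2)(n-1)(n+1)}=(1+o(1))\frac an,\qquad\alpha_1=\frac{m(m+2)}{n^2-1}-\alpha_2=\frac{m^2}{n^2}+o(a).$$
The compression $D$ of $D_v$ to $b^\perp$ has $\operatorname{tr}D=n\bar v+o(\|v\|)$ and $\operatorname{tr}D^2=(1+o(1))\|v\|^2$. Hence, uniformly in $v$,
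$$\mathbb Ef_v^2=a\|\Pi v\|^2+o(a)\|v\|^2 .$$

We now use the standard splitting of a vector into a flat and a sparse part. Fix $\delta\in(0,1)$. The set
$$\mathcal K=\{v:\|v\|\le1,\ \|v\|_\infty^2\le\sqrt m/n\}$$
contains a $\delta$-net with at most $(3/\delta)^n$ points. By (17), each of them violates $|f_v-\sqrt a\|\Pi v\||\le\delta\sqrt a$ with probability at most $2\exp(-\delta^2n\sqrt m/C)$. So whp none of them does. The map $v\mapsto f_v$ is a seminorm bounded by $C\sqrt a\|v\|$, because $H_0\preceq\operatorname{diag}(Q_{ii})$. As $\delta$ is arbitrary, we conclude that $v^{\mathrm T}(H_0-a\Pi)v=o(a)$ uniformly on $\mathcal K$.

An arbitrary unit vector splits as $v'+v''$, where $v'\in\mathcal K$, $\|v''\|\le1$, and $v''$ has at most $n/\sqrt m$ nonzero entries. By (3), which uses only the bound on the entries,
$$\|(H_0-a\Pi)v''\|\le o(a)+Ca\,m^{-1/4}\log n=o(a).$$
This proves $\|H_0-a\Pi\|=o(a)$.

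If $m>d$, apply the above, with $m$ and $d$ interchanged, to the projection $Q'=I-bb^{\mathrm T}-Q$ of rank $d$. The entries of $Q-\frac mnI$ and $-(Q'-\frac dnI)$ differ by $O(\log n/n)$. This preserves the bound on the entries. Up to sign, it changes $g$ by $O(\log n/\sqrt n)=o(\sqrt a)$. It changes each squared off-diagonal entry by $o(a/n)$, and hence $H_0$ by $o(a)$ in norm. $\square$
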